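# Solving power penalized equations with a fixed number of linear systems per bit of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Liu and Yang proved that the nonlinear Jacobi iteration for the power penalized equation of American option pricing converges monotonically, but gave no rate. We construct monotone lower and upper bounds for the solution whose error bound, in a weighted maximum norm, is halved after a fixed number of exact linear solves. This number is an absolute constant. The result holds for every nonsingular M-matrix, symmetric or not, and every continuous nondecreasing diagonal nonlinearity, starting from any lower- or upper-solution. For the power penalty, the initial error bound is also independent of the penalty parameter and of the exponent $k$. The constant is very large, so for $k\ge1$ we add a simpler iteration, which contracts the error bound by $1-1/(16+8\ln k)$ with each linear solve.

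**Keywords** American option pricing · Penalized equations · M-matrix · Monotone convergence · Iteration complexity

**Mathematics Subject Classification** 90C33 · 65H10 · 65Y20

## 1 Introduction

An implicit discretization of the power penalty method for American options [13] leads to the equation

$$AW-\lambda[g-W]_+^{1/k}=f, \tag{1.1}$$

where $f,g\in\mathbb R^n$, $\lambda>0$ and $k>0$. Here $A$ is an M-matrix: its off-diagonal entries are nonpositive and $A^{-1}\ge0$. As $\lambda\to\infty$, the solution $W_\lambda^k$ tends to that of the linear complementarity problem

$$W\ge g,\qquad AW-f\ge0,\qquad (W-g)^T(AW-f)=0. \tag{1.2}$$

A large $k$ makes this convergence fast, but for $k>1$ the penalty term is not Lipschitz, convex or concave.

Sun, Liu and Yang [11, Theorem 3.1] showed that the nonlinear Jacobi iterates for (1.1) increase to $W_\lambda^k$ from any lower-solution. The number of sweeps can grow with $n$; see Sect. 5. Smoothing Newton methods were proposed in [13] and, for symmetric positive definite matrices, by Chen [2], who proved global and superlinear convergence. For $k=1$ and for (1.2), active set methods terminate finitely [5, 9], but for obstacle problems their iteration counts can grow under mesh refinement [8].

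More is known about the complexity of (1.2). Vladu [12] needs $\tilde O(n^{1/3})$ interior point steps for symmetric M-matrices. Chen, Peng and Wang [1] obtain nearly linear time for Laplacians of undirected graphs. For continuous problems, Wang and Zhou [14] prove an error $O(1/\ell)$ after $\ell$ linear solves when the stopping reward is smooth. Keith, Qin and Reyes Rivas [6] prove linear rates under strict complementarity for a method with nonlinear subproblems.

In this paper, we treat the more general equation

$$F(W):=AW+\beta(W)-f=0, \tag{1.3}$$

where $\beta(W)_i=\beta_i(W_i)$ and each $\beta_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing. Fix $v>0$ with $Av\ge0$, and put $\|x\|_v=\max_i|x_i|/v_i$. One can always take $v=A^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones, and $v=\mathbf 1$ if the row sums of $A$ are nonnegative.

Suppose $F(V)\le0$ or $F(V)\ge0$, and let $R=\|A^{-1}F(V)\|_v$. Our main result, Theorem 3.1, shows that an error at most $\epsilon\le R$ in this norm is reached with

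$$C\,\lceil\log_2(3R/\epsilon)\rceil$$

linear solves, where $C$ is an absolute constant. Each system is a principal subsystem of $A$ plus a nonnegative diagonal matrix. We assume no symmetry of $A$, and no convexity or modulus of continuity of $\beta$. For (1.1) one can take $R=\|[g-A^{-1}f]_+\|_v$, so the bound is uniform in $\lambda$ and $k$. We know of no published bound of this kind for (1.1) or (1.3). Our value of $C$ is about $10^{12}$, so the theorem is a complexity result and does not claim practical speed. Exact arithmetic is assumed throughout.

The proof uses several classical ideas: comparison arguments as in [11], proximal steps [10], the Fenchel–Young gap, and an algebraic form of the energy inequality for potentials [4]. They are combined to contract one vector, the image under $A^{-1}$ of the local error radius times the local residual.

Sect. 2 contains the comparison and energy inequalities. The algorithm and its convergence are treated in Sect. 3. In Sect. 4 we specialize to the power penalty and give an iteration with a moderate constant. Sect. 5 applies the results to American options.

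## 2 Comparison and energy properties of penalized equations

Products, quotients, absolute values and extrema of vectors are taken componentwise. Principal submatrices of an M-matrix are M-matrices, and so is its sum with a nonnegative diagonal matrix. Equation (1.3) has a unique solution $\bar W$ [7, Sect. 13.5]. We call $V$ a *lower-solution* if $F(V)\le0$ and an *upper-solution* if $F(V)\ge0$.

The substitution $W=\operatorname{diag}(v)\tilde W$ preserves the form of (1.3). In the proofs we therefore assume

$$v=\mathbf 1,\qquad A\mathbf 1\ge0. \tag{2.1}$$

**Lemma 2.1** *Let $B$ be an M-matrix. If $(Bz)_i\le0$ whenever $z_i>0$, then $z\le0$.*

*Proof* Suppose $I=\{i:z_i>0\}$ is nonempty. Then $B_{II}z_I=(Bz)_I-B_{II^c}z_{I^c}\le0$. Hence $z_I\le0$, a contradiction. □

**Lemma 2.2** *If $V$ is an upper-solution, then $0\le V-\bar W\le A^{-1}F(V)$. For a lower-solution both inequalities are reversed.*

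*Proof* We have $A(V-\bar W)=F(V)-(\beta(V)-\beta(\bar W))$. Lemma 2.1 applied to $\bar W-V$ gives $\bar W\le V$, and then $A(V-\bar W)\le F(V)$. The other case is symmetric. □

Write $x\preceq y$ if $A^{-1}x\le A^{-1}y$. This order is implied by $x\le y$. It is preserved by sums and by multiplication by nonnegative scalars.

**Lemma 2.3** *Under (2.1), every $x\in\mathbb R^n$ satisfies $A^{-1}(x\,Ax)\ge x^2/2$. In particular, $0\preceq x\,Ax$.*

*Proof* For each $i$,

$$2x_i(Ax)_i-(A(x^2))_i=x_i^2(A\mathbf 1)_i-\sum_{j\ne i}a_{ij}(x_i-x_j)^2\ge0.$$

Multiply by $A^{-1}\ge0$. □

**Lemma 2.4** *Let $B$ be an M-matrix, let $h>0$, and let $\gamma_1,\dots,\gamma_n$ be continuous and nondecreasing. For each $c\in\mathbb R^n$ there is a unique $t$ with $|t|\le h$ such that $\nu=c-Bt$ satisfies*

$$\nu_i\le\gamma_i(t_i)\ \text{ if } t_i<h_i,\qquad \nu_i\ge\gamma_i(t_i)\ \text{ if } t_i>-h_i. \tag{2.2}$$

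*Moreover, $t$ is nondecreasing in $c$.*

*Proof* Let $\Pi$ be the projection onto $[-h,h]$. Brouwer's theorem gives a fixed point of $t\mapsto\Pi(t+c-Bt-\gamma(t))$, and this point satisfies (2.2).

Let $t,t'$ correspond to $c\le c'$. If $t_i>t_i'$, then $\nu_i\ge\gamma_i(t_i)\ge\gamma_i(t_i')\ge\nu_i'$, so $(B(t-t'))_i\le0$. Lemma 2.1 gives $t\le t'$, which also proves uniqueness. □

## 3 An enclosure iteration for solving the penalized equation

Fix the constants

$$\delta=1/2500,\qquad J=2/\delta,\qquad N=9/\delta^2.$$

An *enclosure* is a pair $(W,h)$ with $h>0$ and $|\bar W-W|\le h$. Given an enclosure, define

$$\gamma_i(s)=\beta_i(W_i+s)+(AW-f)_i,\qquad w=\max\{|Ah|,\ \gamma(h/8),\ -\gamma(-h/8)\}, \tag{3.1}$$

$$E=\operatorname{diag}(2w/h),\qquad B=A+E,\qquad \hat\gamma_i(s)=\gamma_i(s+\delta h_i\operatorname{sgn}s).$$

The error $e=\bar W-W$ solves $Ae+\gamma(e)=0$. Each $\hat\gamma_i$ is nondecreasing, and

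$$Bh\ge w\ge|\gamma(0)|,\qquad \gamma_i(s-\delta h_i)\le\hat\gamma_i(s)\le\gamma_i(s+\delta h_i). \tag{3.2}$$

For $|a|\le h$, let $P(a)$ be the vector $t$ of Lemma 2.4 with $c=Ea$. This proximal map is nondecreasing, and $P(e)=e$. We approximate it by applying the right-hand side in small increments.

**Procedure $S(a)$.** Set $y=0$, $\mu=\gamma(0)$, $b=Ea-\gamma(0)$ and $\tau=3h/N$. Perform the following step $N$ times with $\sigma=1$, then $N$ times with $\sigma=-1$, and return $y$.

- Put $r=[\sigma b]_+/N$, $\ I=\{i:\sigma y_i+\tau_i\le h_i\}$ and $D=[\sigma(\hat\gamma(y+\sigma\tau)-\mu)]_+/\tau$.
- Solve $(B+\operatorname{diag}D)_{II}z_I=r_I$, and put $z_i=0$ for $i\notin I$.
- Replace $y$ by $y+\sigma z$ and $\mu$ by $\mu+\sigma(r-Bz)$.

**Algorithm 3.1**

- **Step 1.** Choose a lower- or upper-solution $V\ne\bar W$. Put $R=\|A^{-1}F(V)\|_v$, $h^0=(8R/7)v$ and $\ell=0$.
  - For an upper-solution, put $W^0=V+h^0/8$ and replace $\beta_i(s)$ by $\beta_i(\min\{s,V_i\})$.
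  - For a lower-solution, put $W^0=V-h^0/8$ and replace $\beta_i(s)$ by $\beta_i(\max\{s,V_i\})$.
- **Step 2.** Let $(W,h)=(W^\ell,h^\ell)$ and $a^0=h$. For $j=0,\dots,J-1$, compute
 $$y^j=S(a^j),\qquad a^{j+1}=\min\{a^j,\ y^j+3\delta h\}.$$
 Let $p$ be the mean of the $y^j$.
- **Step 3.** Repeat Step 2 with $a^0=-h$ and $a^{j+1}=\max\{a^j,\ y^j-3\delta h\}$. Call the mean $q$.
- **Step 4.** Put
 $$W^{\ell+1}=W+\frac{p+q}2,\qquad h^{\ell+1}=\frac{p-q}2+4\delta h.$$
 Increase $\ell$ by one and go to Step 2.

**Remark 3.1** By Lemma 2.2, the truncation in Step 1 does not change $\bar W$. One iteration uses $C=4JN=72\delta^{-3}$ linear solves. Each solve is accompanied by a bounded number of matrix–vector products and evaluations of $\beta$. Neither $h$ nor $w$ is claimed to decrease at every node. We shall prove that their product contracts in the order $\preceq$.

In Lemmas 3.1–3.4, the enclosure $(W,h)$ is fixed. For $|y|\le h$ define the gaps

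$$G_i(y,\mu)=\max_{|t|\le h_i}\int_{y_i}^{t}(\mu_i-\hat\gamma_i(s))\,ds,\qquad H(y)=G(y,-Ay).$$

Clearly $G\ge0$, $G(0,\gamma(0))=0$, and

$$|G(y,\mu)-G(y,\mu')|\le2h|\mu-\mu'|. \tag{3.3}$$

**Lemma 3.1** *Let $|a|\le h$. The final vectors of Procedure $S(a)$ satisfy $|y|\le h$ and $By+\mu=Ea$. Moreover, there is $m\ge0$ such that*

$$B^{-1}m\le3h,\qquad |\mu|\le w+m,\qquad G(y,\mu)\le\frac{\delta^2}{3}\,hm. \tag{3.4}$$

*Proof* Each step adds $\sigma r$ to $By+\mu$, so the final value is $\gamma(0)+b=Ea$. Since $|b|\le3w$,

$$(B+\operatorname{diag}D)_{II}\tau_I\ge(B\tau)_I\ge3w_I/N\ge r_I.$$

Hence $0\le z\le\tau$, and $y$ stays in $[-h,h]$.

The vector $\Delta=r-Bz$ is nonnegative. Indeed, $\Delta_i=D_iz_i$ on $I$, and $(Bz)_i\le0$ off $I$. Let $m$ be the sum of the vectors $\Delta$ over all steps. Then $|\mu-\gamma(0)|\le m$ and $B^{-1}m\le B^{-1}|b|\le3h$.

Since $\tau=\delta^2h/3$, it remains to show that each step increases $G$ by at most $\tau\Delta$. Take $\sigma=1$, the other case being symmetric. Fix a component and omit its index. Put $y'=y+z$, and consider

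$$X=\int_{y'}^t(\mu+\Delta-\hat\gamma)\,ds,\qquad |t|\le h.$$

If $t<y'$, then

$$X\le\int_y^t(\mu-\hat\gamma)\,ds+\int_y^{y'}(\hat\gamma-\mu)\,ds\le G(y,\mu)+zD\tau\le G(y,\mu)+\tau\Delta.$$

Now let $t\ge y'$. If $\Delta>0$ and $t>y+\tau$, the index belongs to $I$ and $\mu+\Delta\le\mu+D\tau=\hat\gamma(y+\tau)$. Replacing $t$ by $y+\tau$ then does not decrease $X$. We may therefore assume $(t-y')\Delta\le\tau\Delta$.

Finally, $\int_{y'}^t(\mu-\hat\gamma)\,ds\le G(y,\mu)$. This is clear if the integral is nonpositive. Otherwise $\mu\ge\hat\gamma$ on $[y,y']$, and the integral can be extended down to $y$. Thus $X\le G(y,\mu)+\tau\Delta$ again. □

**Lemma 3.2** *Let $|a|\le h$ and $y=S(a)$. Then*

$$|y-P(a)|\le3\delta h,\qquad h|Ay|\preceq29\,hw,\qquad H(y)\preceq8\delta^2hw+4w|a-y|.$$

*Proof* Take $\mu$ and $m$ from Lemma 3.1, and put $u=B^{-1}m$, so that $0\le u\le3h$. Let $t=P(a)$, $\nu=Ea-Bt$ and

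$$z=y-t-2\delta h-\tfrac{\delta}{3}u.$$

Suppose $z_i>0$. Then $t_i<y_i-2\delta h_i$. By (2.2) and (3.2), $\hat\gamma_i\ge\gamma_i(t_i)\ge\nu_i$ on $[y_i-\delta h_i,y_i]$. This interval lies in $[-h_i,h_i]$, so

$$\delta h_i(\nu_i-\mu_i)\le G_i(y,\mu)\le\delta^2h_im_i/3.$$

Since $B(y-t)=\nu-\mu$ and $Bh\ge0$, we get $(Bz)_i\le0$. Lemma 2.1 gives $z\le0$, whence $y-t\le3\delta h$. The bound on $t-y$ is symmetric.

Next put $x=6h-u$. Then $3h\le x\le6h$ and $Ax=6Ah+Eu-m\le12w-m$. By Lemma 2.3,

$$0\preceq x\,Ax\le72\,hw-3\,hm,\qquad\text{so}\qquad hm\preceq24\,hw. \tag{3.5}$$

From $Ay=E(a-y)-\mu$ we obtain $|Ay|\le5w+m$ and, by (3.3),

$$H(y)\le G(y,\mu)+4w|a-y|.$$

The remaining assertions now follow from (3.4) and (3.5). □

**Lemma 3.3** *Steps 2 and 3 are well defined, $|p|,|q|\le h$, and*

$$q-3\delta h\le e\le p+3\delta h. \tag{3.6}$$

*For $z=p$ and $z=q$,*

$$h|Az|\preceq29\,hw,\qquad H(z)\preceq17\delta\,hw. \tag{3.7}$$

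*Proof* We treat $p$; the proof for $q$ is symmetric. We claim that

$$e\le P(a^j)\le a^j\le h.$$

This holds for $j=0$. If it holds for $j$, then Lemma 3.2 gives $e\le P(a^j)\le a^{j+1}\le a^j$. Hence

$$e=P(e)\le P(a^{j+1})\le P(a^j)\le a^{j+1},$$

which proves the claim. In particular, $|a^j|\le h$ and $e-3\delta h\le y^j\le a^j+3\delta h$. Averaging gives the upper bound in (3.6) and, by Lemma 3.2, the first bound in (3.7).

The last inequality for $y^j$ and the definition of $a^{j+1}$ give

$$|a^j-y^j|\le a^j-a^{j+1}+3\delta h.$$

So the mean of $|a^j-y^j|$ is at most $2h/J+3\delta h=4\delta h$. By Lemma 3.2,

$$\frac1J\sum_jH(y^j)\preceq(8\delta^2+16\delta)hw\le17\delta\,hw.$$

To pass to $H(p)$, write

$$H_i(y)=\max_{|t|\le h_i}\Big\{\int_t^{y_i}\hat\gamma_i\,ds-t(Ay)_i\Big\}+y_i(Ay)_i.$$

The maximum is a convex function of $y$. For the last term, Lemma 2.3 gives

$$\frac1J\sum_jy^jAy^j-p\,Ap=\frac1J\sum_j(y^j-p)\,A(y^j-p)\succeq0.$$

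Thus $H(p)\preceq J^{-1}\sum_jH(y^j)$. □

**Lemma 3.4** *The pair $(W',h')$ produced by Step 4 is an enclosure. Its vector $w'$, defined by (3.1), satisfies*

$$h'w'\preceq\tfrac14\,hw.$$

*Proof* Put $c=(p+q)/2$, $d=(p-q)/2$ and $Z=H(p)+H(q)$, so that $h'=d+4\delta h$. By (3.6), $|e-c|\le d+3\delta h$. Hence $\delta h\le h'\le(1+4\delta)h$, and $(W',h')$ is an enclosure.

We first prove the componentwise inequality

$$h'w'\le8Z+h'|Ad|+7\delta h\,(w+|Ac|). \tag{3.8}$$

The vector $w'$ is the maximum of

$$|Ah'|,\qquad \gamma(c+h'/8)+Ac,\qquad -\gamma(c-h'/8)-Ac.$$

The first is covered by $h'|Ah'|\le h'|Ad|+4\delta(1+4\delta)hw$. The other two are treated symmetrically, so we consider the second. Fix $i$ and put $s_0=c_i+h_i'/8$.

*Case I: $s_0>h_i/8$.* Choose $z\in\{p,q\}$ with $z_i=c_i+|d_i|$. Since $|d_i|+\delta h_i\ge h_i'/4$, every $s\in[z_i-h_i'/8,z_i]$ satisfies $s\ge s_0-\delta h_i>0$. Therefore

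$$\hat\gamma_i(s)=\gamma_i(s+\delta h_i)\ge\gamma_i(s_0).$$

*Case II: $h_i'\ge7\delta h_i$.* Choose $z=p$. Every $s\in[z_i-h_i'/8,z_i]$ satisfies

$$s-\delta h_i\ge c_i+\tfrac78h_i'-5\delta h_i\ge s_0.$$

By (3.2), $\hat\gamma_i(s)\ge\gamma_i(s_0)$ again.

In both cases the interval lies in $[-h_i,h_i]$, so

$$H_i(z)\ge\frac{h_i'}{8}\big(\gamma_i(s_0)+(Az)_i\big).$$

Since $|Ac-Az|=|Ad|$, it follows that $h_i'(\gamma_i(s_0)+(Ac)_i)\le8Z_i+h_i'|Ad|_i$.

*Case III: neither condition holds.* Then $\gamma_i(s_0)\le w_i$ and $h_i'<7\delta h_i$, so the last term of (3.8) is an upper bound. This proves (3.8).

It remains to estimate $h'|Ad|$. Taking $t=q_i$ in $H_i(p)$ and $t=p_i$ in $H_i(q)$ yields

$$Z\ge(p-q)\,A(p-q)=4\,d\,Ad.$$

By Lemma 2.3,

$$|d\,Ad|=2[d\,Ad]_+-d\,Ad\preceq Z/2.$$

Consequently $h'|Ad|\preceq Z/2+4\delta h|Ad|$. By (3.7), $Z\preceq34\delta hw$, and both $h|Ac|$ and $h|Ad|$ are $\preceq29hw$. Substitution in (3.8) gives

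$$h'w'\preceq(272+17+116+210)\,\delta\,hw=615\,\delta\,hw\le\tfrac14\,hw.\qquad\square$$

We can now state the main theorem.

**Theorem 3.1** *Let $A$ be an M-matrix, let $v>0$ satisfy $Av\ge0$, and let each $\beta_i$ be continuous and nondecreasing. Let $V\ne\bar W$ be a lower- or upper-solution of (1.3), and put $R=\|A^{-1}F(V)\|_v$. Then each iteration of Algorithm 3.1 uses the same absolute number $C$ of linear solves, and*

$$|W^\ell-\bar W|\le h^\ell\le3R\,2^{-\ell}v,\qquad \ell=0,1,\dots$$

*The sequences*

$$W_-^\ell=\max_{j\le\ell}(W^j-h^j),\qquad W_+^\ell=\min_{j\le\ell}(W^j+h^j)$$

*increase and decrease to $\bar W$, respectively, and $W_+^\ell-W_-^\ell\le6R\,2^{-\ell}v$.*

*Proof* Assume (2.1) and, by symmetry, that $V$ is an upper-solution. Lemma 2.2 gives

$$|W^0-\bar W|\le h^0/8+R\mathbf 1=h^0.$$

Because $\beta$ was truncated, $\gamma(s)=F(V)+Ah^0/8$ for $|s|\le h^0/8$. Thus $w^0\le F(V)+Ah^0$. Since $h^0$ is a constant vector,

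$$A^{-1}(h^0w^0)\le\frac{8R}{7}\Big(R+\frac{8R}{7}\Big)\mathbf 1=\frac{120}{49}R^2\,\mathbf 1.$$

By Lemma 3.4, every $(W^\ell,h^\ell)$ is an enclosure. Lemmas 2.3 and 3.4 give

$$(h^\ell)^2\le2A^{-1}(h^\ell Ah^\ell)\le2A^{-1}(h^\ell w^\ell)\le\frac{240}{49}R^2\,4^{-\ell}\,\mathbf 1.$$

This proves the bound on $h^\ell$. The statements about $W_\pm^\ell$ follow at once. □

## 4 The implementation for the power penalty

Equation (1.1) is (1.3) with $\beta_i(s)=-\lambda[g_i-s]_+^{1/k}$. We need a starting vector whose value of $R$ does not involve the penalty. Put

$$R=\|[g-A^{-1}f]_+\|_v,\qquad V=A^{-1}f+Rv. \tag{4.1}$$

If $R=0$, then $A^{-1}f$ solves (1.1), so assume $R>0$. Since $V\ge g$, we have $F(V)=RAv\ge0$ and $\|A^{-1}F(V)\|_v=R$. Theorem 3.1 therefore gives the following result.

**Corollary 4.1** *For every M-matrix $A$ and all $\lambda>0$, $k>0$, Algorithm 3.1 started from (4.1) satisfies*

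$$\|W^\ell-W_\lambda^k\|_v\le3\cdot2^{-\ell}\,\|[g-A^{-1}f]_+\|_v$$

*after $C\ell+1$ linear solves.*

The computable condition $\|h^\ell\|_v\le\epsilon$ is a rigorous stopping test.

For $k\ge1$, the large constant $C$ can be avoided at the price of a factor logarithmic in $k$. After the scaling (2.1), the parameter $\lambda$ becomes the positive vector $(\lambda v_i^{1/k})_i$, which we still denote by $\lambda$. Put $L=1+\ln k$. For $\rho>0$ define

$$\pi_\rho(u)=\begin{cases}0,&u\le-\rho,\\ (u+2\rho)^{1/k}-\rho^{1/k}\exp(-L(u+\rho)/\rho),&u\ge-\rho.\end{cases}$$

Let $d_\rho(u)=0$ for $u\le-3\rho/2$. Otherwise let $d_\rho(u)$ be the right derivative of $\pi_\rho$ at $\max\{u,-\rho\}$.

**Lemma 4.1** *Let $k\ge1$. Then $\pi_\rho(u)$ is nondecreasing in both $u$ and $\rho$, and*

$$[u]_+^{1/k}\le\pi_\rho(u)\le[u+2\rho]_+^{1/k}, \tag{4.2}$$

$$\pi_\rho(u+t)-\pi_\rho(u)\le t\,d_\rho(u)\qquad(0\le t\le\rho/2), \tag{4.3}$$

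$$\pi_\rho(u+3\rho/2)-\pi_\rho(u)\ge\frac{\rho}{2L}\,d_\rho(u). \tag{4.4}$$

*Proof* On $(-\rho,\infty)$, differentiation gives $\pi_\rho'>0$ and $-(L/\rho)\pi_\rho'\le\pi_\rho''\le0$. Concavity there yields (4.3).

For (4.4) we may assume $u>-3\rho/2$. Then $[u,u+3\rho/2]$ contains $[a,a+\rho]$, where $a=\max\{u,-\rho\}$. The increment of $\pi_\rho$ over this interval is at least $d_\rho(u)(\rho/L)(1-\exp(-L))$, which proves (4.4).

With $x=u/\rho>-1$,

$$k\rho^{1-1/k}\partial_\rho\pi_\rho(u)=2(x+2)^{1/k-1}-(1+kLx)\exp(-L(x+1)).$$

For $x\le0$, the first term is at least $1$ and the subtracted term is at most $1$. For $x>0$, put $z=Lx$. The expression is then at least

$$(1+z/2)^{-1}-(1+z)\exp(-1-z),$$

which is nonnegative because $(1+z/2)(1+z)\le2\exp z$. So $\pi_\rho$ is nondecreasing in $\rho$. Letting $\rho\downarrow0$ gives the lower bound in (4.2), and the upper bound is immediate. □

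**Theorem 4.1** *Let $k\ge1$, assume (2.1), and take $R>0$ from (4.1). Put*

$$\epsilon_\ell=\frac{4R}3\Big(1-\frac1{16+8\ln k}\Big)^\ell,\qquad U^0=A^{-1}f+\epsilon_0\mathbf 1.$$

*Given $U^\ell$, put $\rho=\epsilon_\ell/4$, $u=g-U^\ell$, $r=AU^\ell-f-\lambda\pi_\rho(u)$ and*

$$U^{\ell+1}=U^\ell-\big(A+\operatorname{diag}(2r/\rho+\lambda d_\rho(u))\big)^{-1}r.$$

*Then $\{U^\ell\}$ is nonincreasing and $0\le U^\ell-W_\lambda^k\le\epsilon_\ell\mathbf 1$.*

*Proof* We show by induction that $r\ge0$ and $0\le e:=U^\ell-W_\lambda^k\le\epsilon_\ell\mathbf 1$. For $\ell=0$, this follows from $u\le-\rho\mathbf 1$ and $A^{-1}f\le W_\lambda^k\le V$.

Assume it holds for $\ell$. Let $T$ be the M-matrix in the iteration and $y=T^{-1}r$. Since $T(\rho\mathbf 1/2)\ge r$, we have $0\le y\le\rho\mathbf 1/2$. By (4.3) and monotonicity in $\rho$, the next residual is at least

$$r-Ay-\lambda d_\rho(u)y=2ry/\rho\ge0.$$

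By (4.2), $U^{\ell+1}$ is then an upper-solution, so $U^{\ell+1}\ge W_\lambda^k$.

Put $\omega=\rho/(2L)$, $\alpha=L/(L+1)$ and $z=\alpha(e-(\epsilon_\ell-\omega)\mathbf 1)-y$. If $z_i>0$, then $e_i>7\rho/2$. By (4.2) and (4.4),

$$(Ae)_i=r_i+\lambda_i\big(\pi_\rho(u_i)-[u_i+e_i]_+^{1/k}\big)\le r_i-\omega\lambda_id_\rho(u_i).$$

Using $A\mathbf 1\ge0$ and $e_i\le\epsilon_\ell$, we obtain $(Tz)_i\le\alpha(1+2\omega/\rho)r_i-r_i=0$. Lemma 2.1 gives $z\le0$. Hence

$$e-y\le(\epsilon_\ell-\alpha\omega)\mathbf 1=\epsilon_{\ell+1}\mathbf 1.\qquad\square$$

## 5 Applications to American option pricing problems

### 5.1 Discretization

Consider a put with strike $K$ and nodal payoff $\Psi$, where $0\le\Psi\le K\mathbf 1$. Suppose the matrix $Q$ of the spatial discretization has nonpositive off-diagonal entries and $Q\mathbf 1\ge0$, and that the boundary contributions $b^j$ are nonnegative. Upwind differences for the Black–Scholes equation with a nonnegative interest rate have these properties. Implicit time stepping gives $V^0=\Psi$ and

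$$(I+\Delta\tau_jQ)V^{j+1}-\lambda\Delta\tau_j[\Psi-V^{j+1}]_+^{1/k}=V^j+b^j,\qquad j=0,\dots,M-1. \tag{5.1}$$

All time levels together form one equation (1.3). Its matrix $A$ is block lower bidiagonal, with diagonal blocks $I+\Delta\tau_jQ$ and subdiagonal blocks $-I$. It is an M-matrix with $A\mathbf 1\ge0$, and it is nonsymmetric for $M\ge2$, even when $Q$ is symmetric. The vector $A^{-1}f$ is nonnegative, so (4.1) gives $R\le K$. The argument for Corollary 4.1 is unaffected by the factors $\Delta\tau_j$.

### 5.2 Computational cost

For $0<\epsilon\le K$, Theorem 3.1 gives the solution of (5.1) to accuracy $\epsilon$ at all nodes and times after at most

$$1+C\lceil\log_2(3K/\epsilon)\rceil$$

linear solves. Each solve is one pass of linear time stepping. This count is independent of the spatial mesh, the time steps, the number of assets, $\lambda$ and $k$. When $Q$ is tridiagonal, the total work is $O(n\log(3K/\epsilon))$ arithmetic operations and evaluations of the penalty, where $n$ is the number of space–time nodes.

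The Jacobi iteration has no comparable bound on the class of M-matrices. Take $A=\operatorname{tridiag}(-1,2,-1)$, $f=(1,0,\dots,0)^T$ and $g=0$, and start from the lower-solution $0$. The solution has entries $1-i/(n+1)$, whereas entry $\ell+1$ is still zero after $\ell<n$ sweeps. An error below $1/2$ therefore requires more than $(n-1)/2$ sweeps.

These are worst-case operation counts. We report no numerical experiments.
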